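# Addition and Powers of Two Suffice as Invented Predicates for Every Increasing Linear Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square numbers have no Horn definition without new predicates, and the usual remedy is to invent addition and multiplication. We ask whether the new predicates can instead be simpler than the target, namely recognizable by finite automata. We prove that two fixed predicates of this kind, addition and the powers of two, suffice for the set of terms of every increasing linear recurrence sequence. The hard case is that of polynomial growth, such as the cubes. Once a single nonlinear sequence of that type has been learned, all further invention is useless: every recursively enumerable relation has a definition by one non-recursive clause. The proofs use no number-theoretic conjecture.

**Keywords:** Inductive Logic Programming, Predicate Invention, Linear Recurrences, Büchi's Problem.

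## 1. Introduction

*Predicate invention (PI)* adds auxiliary predicates to a vocabulary in which the target concept cannot be defined. By a theorem of Kleene (1952), finitely many of them suffice for any recursively enumerable target. Stahl (1995) shows that they can be necessary in Horn logic. Her example is *square*, which has no definition from zero and successor alone, but has one after *add* and *mult* are invented.

This remedy is much stronger than the task seems to require. With *add* and *mult* available, it is undecidable whether a single non-recursive clause covers an example. **Must the invented predicates be as complex as the target, or can they be finite-state?**

We show that *add* and the powers of two suffice for the squares, the cubes, the Fibonacci numbers and every other increasing linear recurrence sequence. The obstacle is that the target is a *set*. A clause can ask whether some numbers are terms of the sequence, but not whether they are consecutive terms, so it cannot simply apply the recurrence.

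For squares, this obstacle is *Büchi's problem*: must five squares with second differences 2 be consecutive? Büchi observed that a positive answer makes multiplication existentially definable from addition and the squares (Lipshitz, 1990). Vojta (2000) obtained this definability under the Bombieri–Lang conjecture. Xiao (2024) announced a proof of the five squares statement. A later preprint on height bounds for such quintuples (arXiv:2612.33538) discusses gaps in his argument.

Pheidas and Vidaux (2005) posed the problem for higher powers. The work closest to ours is that of Pasten and Vidaux (2016). They define multiplication positive-existentially from addition and the range of any nonlinear integer-valued polynomial, assuming the Caporaso–Harris–Mazur uniformity conjecture. We prove that a predicate for the powers of two can take the place of the conjecture, in every degree. We know of no published unconditional result of this kind even for the cubes.

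Two ingredients are borrowed. Forcing divided differences of an algebraic function to vanish goes back to Dörge (1927). Expansions at the prime 2 are used to study perfect powers with few binary digits (Corvaja & Zannier, 2013). We combine them with a condition on gaps, by which a clause body certifies the size estimates that both arguments need.

Section 2 fixes the terminology, and Section 3 proves the main theorem. Sections 4 and 5 draw the consequences for the usefulness of PI and for decidability. Section 6 shows where finite-state invention stops working.

## 2. Definitions

Programs are finite sets of definite clauses over the constant $0$ and the successor functor $s$. Ground terms are identified with $\mathbb N=\{0,1,\dots\}$. A program *defines* the extension of its target predicate in its least Herbrand model. The two invented predicates are

$$
\begin{array}{ll}
add(0,Y,Y) &\qquad add(s(X),Y,s(Z))\leftarrow add(X,Y,Z)\\
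pow(s(0)) &\qquad pow(Y)\leftarrow pow(X),\ add(X,X,Y).
\end{array}
$$

A relation is *finite-state* if a finite automaton recognizes it when reading the binary digits of its arguments in parallel. Both *add* and *pow* are finite-state. Such relations are effectively closed under first order definitions (Büchi, 1960; Bruyère et al., 1994).

Every linear equation or inequality with integer coefficients can be written with *add*-literals and additional variables. We therefore use linear constraints and linear arguments freely.

Let *seq* be a unary predicate with intended extension $S$. A *condition* is a conjunction of linear constraints, *pow*-literals and *seq*-literals, in which some variables are existential. It is evaluated with *seq* read as $S$. The values of the arguments of its *seq*-literals are its *witnesses*.

**Definition.** A clause $seq(X)\leftarrow Body$, where *Body* is a condition, *generates* $S$ if

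1. every solution of *Body* has $X\in S$, and
2. for every sufficiently large $x\in S$, there is a solution with $X=x$ whose witnesses are all smaller than $x$.

A generating clause and finitely many facts define $S$. Consistency follows from 1, and completeness follows from 2 by induction on $x$.

An *increasing linear recurrence* is a sequence $u_0<u_1<\cdots$ in $\mathbb N$ that satisfies

$$u_{n+r}=\lambda_1u_{n+r-1}+\dots+\lambda_ru_n \tag{1}$$

for fixed integers $\lambda_i$. We write $S=\{u_n\mid n\in\mathbb N\}$. The range of any non-constant polynomial $f:\mathbb N\to\mathbb N$, listed in increasing order, is an example.

Sections 4 and 5 use the following result.

THEOREM 1 (Davis, Putnam, Robinson, Matiyasevich; see Matiyasevich, 1993). *Every recursively enumerable relation on $\mathbb N$ has the form $\{\bar x\mid\exists\bar y\ P(\bar x,\bar y)=Q(\bar x,\bar y)\}$, where $\bar y$ ranges over $\mathbb N$ and $P,Q$ are polynomials with coefficients in $\mathbb N$.*

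## 3. Sufficiency of Finite-State Predicates

THEOREM 2 *The set of terms of every increasing linear recurrence is defined by finitely many facts and one recursive clause, with add and pow as the only auxiliary predicates.*

We construct a generating clause. Throughout, $c$ and $C$ denote positive constants that depend only on the sequence, as do the constants in $O$-terms.

We may replace $u_n$ by $\mu u_{n+m}$ for integers $\mu\ge1$ and $m\ge0$. Indeed, a body literal $seq(E)$ for the new sequence translates to $seq(Y),\ E=\mu Y,\ Y\ge u_m$ for the old one. A head $seq(E)$ translates to $seq(Y)$, with $E=\mu Y$ added to the body.

Thus we assume that $u_0\ge1$, that (1) is the minimal recurrence, and that $0$ is not a characteristic root. Let $\rho$ be the largest modulus of a characteristic root. As the sequence is unbounded, $\rho\ge1$.

### 3.1. Exponential Growth

Let $\rho>1$, and let $d+1$ be the largest multiplicity of a root of modulus $\rho$. Then

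$$c(n+1)^d\rho^n\le u_n\le C(n+1)^d\rho^n. \tag{2}$$

The upper bound follows from the closed form of $u_n$. For the lower bound, the summand of the closed form that belongs to any one root is a fixed linear combination of $u_n,\dots,u_{n+r-1}$. By monotonicity it is $O(u_{n+r-1})$.

With the constants of (2), put $K=2^dC/c$. Choose $J\in\mathbb N$ with $\rho^J\ge2KC/c$, and put $M=r(J+1)$ and $Q=\lceil K\rho^M\rceil$. The clause is

$$
\begin{aligned}
seq(X_{M+1})\leftarrow\ & seq(X_0),\dots,seq(X_M),\quad X_0<\dots<X_M\le QX_0,\\
& X_{i+r}=\lambda_1X_{i+r-1}+\dots+\lambda_rX_i\quad(0\le i\le M+1-r).
\end{aligned}
$$

By (2), the body holds for $X_i=u_{n+i}$ whenever $n\ge M$.

Conversely, take a solution with $X_0=u_n$ and $X_M=u_{n'}$. Then $(c/C)\rho^{n'-n}\le Q\le2K\rho^M$, so $n'-n\le M+J$. At most $J$ terms are skipped, and hence some $r$ successive $X_i$ are consecutive terms. The recurrence forces all later $X_i$ to be the following terms. So $X_{M+1}\in S$, and the clause generates $S$.

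### 3.2. Polynomial Growth

For $\rho=1$, a bound on the ratio of two terms no longer bounds the number of terms between them.

**Example:** The squares $36,529,1024,1521$ have second differences 2, as consecutive squares do. A clause that extrapolates from any four such squares derives $square(2020)$. □

We show that extrapolation is safe if the differences are at most a fixed power, less than one, of the terms. We then express such a bound by a condition.

#### 3.2.1. Normal Form

The characteristic polynomial is monic with integer coefficients. By Kronecker's theorem its roots are roots of unity. So there are $q\ge1$ and rational polynomials $f_0,\dots,f_{q-1}$ with $u_{qn+j}=f_j(n)$. Since

$$f_0(n)<\dots<f_{q-1}(n)<f_0(n+1),$$

they have a common degree $k\ge1$ and a common leading coefficient $a>0$. If $k=1$, then $seq(X+a)\leftarrow seq(X)$ generates $S$. From now on let $k\ge2$, and put $\gamma=1-1/k$.

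After scaling and dropping a large multiple of $q$ initial terms, we may assume:

- all coefficients of all $f_j$ are positive integers;
- with $f_0(y)=a_0+a_1y+\dots+a_ky^k$, each polynomial $f_j-a_0$ has only simple roots.

The second property can be achieved because shifting the argument leaves the critical values of $f_j$ unchanged, whereas $a_0$ tends to infinity.

For numbers $y_x$ and a set $U\subseteq\{0,\dots,M\}$ of $\sigma+1$ nodes, the *divided difference of order $\sigma$* is

$$[y]_U=\sum_{x\in U}\frac{y_x}{\prod_{x'\in U\setminus\{x\}}(x-x')}.$$

If the $y_x$ are integers, so is $\Delta_M[y]_U$, where $\Delta_M=\prod_{0\le x<x'\le M}(x'-x)$.

LEMMA 1 *Let $F$ have degree $k$ and coefficients in $\mathbb N$. Let $T\subseteq\mathbb N$ have more than $k\sigma$ elements, $\sigma\ge1$, and let $F(x)=f_j(y_x)$ with $y_x\in\mathbb N$ for all $x\in T$. If all divided differences of order $\sigma$ on $T$ vanish, then there are rationals $\alpha$ and $\beta>0$ such that $y_x=\alpha+\beta x$ on $T$ and $F(x)=f_j(\alpha+\beta x)$ identically.*

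**Proof:** On $T$ we have $y_x=P(x)$ for a rational polynomial $P$ of degree less than $\sigma$. The polynomial $f_j\circ P-F$ has degree at most $k\sigma$ and vanishes on $T$, so it is zero. Comparing degrees shows that $P$ is linear. Its slope is positive because $F$ and $f_j$ are increasing on $\mathbb N$. ■

#### 3.2.2. Coefficients That Are Small

LEMMA 2 *There are constants $M$ and $X_0$ with the following property. Let*

$$F(x)=c_0+c_1x+\dots+c_{k-1}x^{k-1}+ax^k \tag{3}$$

*have coefficients in $\mathbb N$, with $c_0\ge X_0$ and $c_i\le c_0^{1-1/(2k)}$ for $1\le i<k$. If $F(0),\dots,F(M)\in S$, then $F(x)=f_j(n+x)$ for some $j$ and some $n\in\mathbb N$.*

**Proof:** Put $\sigma=2k^2+1$ and $M=qk\sigma$. For some $j$, there is a set $T$ of more than $k\sigma$ nodes $x\le M$ with $F(x)=f_j(y_x)$ and $y_x\in\mathbb N$.

Fix a half-plane $\operatorname{Re}z>R_0>f_j(0)$ that contains no critical value of $f_j$. On it, $f_j$ has a holomorphic inverse $g$ that is positive on the real axis, and $|g(z)|=O(|z|)$. Put

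$$R=\bigl(c_0^{1/(2k)}/(2k)\bigr)^{1/k}.$$

For large $c_0$ we have $R\ge2M$ and $a\le c_0^{1-1/(2k)}$. For complex $x$ with $|x|\le R$, it follows that

$$|F(x)-c_0|\le k\,c_0^{1-1/(2k)}R^k=c_0/2.$$

So $G=g\circ F$ is holomorphic and $O(c_0)$ on this disc, and $G(x)=y_x$ on $T$. By Cauchy's estimate, on the interval $[0,M]$ we have

$$|G^{(\sigma)}|=O(c_0R^{-\sigma})=O\bigl(c_0^{-1/(2k^2)}\bigr).$$

Every divided difference of order $\sigma$ on $T$ is a value of $G^{(\sigma)}/\sigma!$ on that interval. It is also an integer multiple of $1/\Delta_M$. Hence it vanishes if $X_0$ is large.

Lemma 1 gives $F(x)=f_j(\alpha+\beta x)$, and the leading coefficients give $\beta=1$. Finally, $\alpha=y_x-x$ for $x\in T$ is an integer, and it is non-negative for large $c_0$. ■

#### 3.2.3. Coefficients That Are Highly Divisible

The size hypothesis of Lemma 2 is not linear, so a clause cannot state it directly. We will obtain it from a 2-adic counterpart.

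LEMMA 3 *There are constants $M'$ and $e_0$ with the following property. Let $e\ge e_0$, and let $F(x)=a_0+c_1x+\dots+c_kx^k$, where each $c_i$ is a positive multiple of $2^e$ and at most $2^{(2k+1)e}$. If $F(0),\dots,F(M')\in S$, then $F(x)=f_j(\alpha+\beta x)$ for some $j$ and rationals $\alpha\le0<\beta$.*

**Proof:** Put $\ell=2k+2$, $\sigma=k\ell$, $M'=qk^2\sigma$ and $E=F-a_0$. We work in a finite extension of $\mathbb Q_2$ in which all $f_j-a_0$ split.

Let $F(x)=f_j(y_x)$ with $y_x\in\mathbb N$. Then $a\prod_\xi(y_x-\xi)=E(x)$, where $\xi$ runs over the roots of $f_j-a_0$. As $2^e$ divides $E(x)$, some root satisfies $|y_x-\xi|_2=O(2^{-e/k})$. There are at most $qk$ pairs $(j,\xi)$. So one pair serves for a set $T$ of more than $k\sigma$ nodes $x\le M'$.

Since $\xi$ is a simple root, $f_j-a_0$ has a local inverse near $\xi$ given by a convergent series $\xi+\sum_{i\ge1}\psi_iz^i$, with $|\psi_i|_2\le C^i$. For large $e$ we therefore have

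$$y_x=\xi+\sum_{i\ge1}\psi_iE(x)^i\qquad(x\in T).$$

Let $U\subseteq T$ have $\sigma+1$ elements. For $i<\ell$, the polynomial $E^i$ has degree less than $\sigma$, so its divided difference on $U$ is zero. For $i\ge\ell$, that divided difference is an integer multiple of $2^{ei}$. This is because $E^i/2^{ei}$ has integer coefficients, and such polynomials have integer divided differences at integer nodes. Hence, for large $e$, the integer $N=\Delta_{M'}[y]_U$ satisfies

$$|N|_2\le(C2^{-e})^\ell=O\bigl(2^{-(2k+2)e}\bigr).$$

On the other hand $0\le y_x\le F(x)$, so $|N|=O(2^{(2k+1)e})$. Every nonzero integer satisfies $|N|\cdot|N|_2\ge1$. Thus $N=0$ if $e_0$ is large.

Lemma 1 gives $F(x)=f_j(\alpha+\beta x)$ with $\beta>0$. From $f_j(\alpha)=a_0\le f_j(0)$ and the positivity of the coefficients, we get $\alpha\le0$. ■

#### 3.2.4. Certifying the Sizes

Lemma 3 also has a nonlinear hypothesis, but it points in the opposite direction: $2^e$ must be *at least* a fixed power of the coefficients. Bounds in this direction can be certified by gaps in $S$. Let $\mathrm{Gap}(Z,D)$ abbreviate the condition

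$$seq(V_0),\dots,seq(V_q),\quad Z\le V_0<\dots<V_q\le V_0+D.$$

The difference $u_{n+q}-u_n$ lies between two positive constant multiples of $u_n^\gamma$, and $u_{n+1}/u_n$ is bounded. This gives two properties.

- **(G1)** $\mathrm{Gap}(Z,D)$ implies $D\ge cZ^\gamma$.
- **(G2)** If $Z\ge1$ and $D\ge CZ^\gamma$, then $\mathrm{Gap}(Z,D)$ holds with witnesses $O(Z)$. Take the first $q+1$ terms that are at least $Z$.

Let $m$ be least with $\gamma^m<1/k$. As $\gamma\ge1/2$, we have $\gamma^m\ge1/(2k)$. For a constant $W_0$, let $\mathrm{Anchor}(W_1,\dots,W_k)$ abbreviate the conjunction of

- **(a)** $pow(W_1),\dots,pow(W_k)$ and $W_0\le W_1\le\dots\le W_k$;
- **(b)** $\mathrm{Gap}(D_0,D_1),\dots,\mathrm{Gap}(D_{m-1},D_m)$, with $D_0=W_k$ and $D_m=W_1$;
- **(c)** $seq(a_0+a_1xW_1+\dots+a_kx^kW_k)$ for each $x=0,\dots,M'$.

In each literal of (c), $x$ is a fixed number, so the argument is linear in the variables.

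LEMMA 4 *For sufficiently large $W_0$ there are integers $K_1,K_2\ge1$ such that*

1. *$\mathrm{Anchor}(W_1,\dots,W_k)$ implies $W_{k-1}\le K_1W_k^\gamma$;*
2. *for every sufficiently large power of two $w$, $\mathrm{Anchor}(w,w^2,\dots,w^k)$ holds with witnesses at most $K_2w^k$.*

**Proof:** (1) By (b) and (G1), $W_1\ge cW_k^{\gamma^m}$, so $W_k=O(W_1^{2k})$. Write $W_1=2^e$. If $W_0$ is large, then $e\ge e_0$ and $a_iW_i\le2^{(2k+1)e}$ for $1\le i\le k$. By (a), $2^e$ divides all these numbers. So (c) and Lemma 3 give

$$a_0+a_1W_1x+\dots+a_kW_kx^k=f_j(\alpha+\beta x),\qquad\alpha\le0<\beta.$$

Let $a'$ be the coefficient of $y^{k-1}$ in $f_j$. Comparing the two highest coefficients yields $W_k=\beta^k$ and

$$a_{k-1}W_{k-1}=(ka\alpha+a')\beta^{k-1}\le a'W_k^\gamma.$$

(2) Part (a) is clear. The arguments in (c) are $f_0(wx)$, which lie in $S$ and are $O(w^k)$. For (b), put $D_i=\lceil CD_{i-1}^\gamma\rceil$ for $0<i<m$, with $C$ from (G2). Then $D_i=O(w^{k\gamma^i})$ for $i<m$. Since $k\gamma^m<1$, we also have $w\ge CD_{m-1}^\gamma$ for large $w$. Now (G2) applies to every link. ■

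#### 3.2.5. The Generating Clause

Let $F$ be as in (3), with $c_0,\dots,c_{k-1}$ regarded as variables. For constants $K_3$ and $X_1$, let $\Phi(c_0,\dots,c_{k-1})$ abbreviate

$$
\begin{aligned}
&\mathrm{Anchor}(W_1,\dots,W_k),\quad W_k\le c_0,\quad X_1\le c_0,\quad c_i\le K_3W_{k-1}\ \ (1\le i<k),\\
&seq(F(0)),\dots,seq(F(M)),
\end{aligned}
$$

where $M$ comes from Lemma 2.

LEMMA 5 *The constants can be chosen so that*

1. *$\Phi$ implies $F(x)=f_j(n+x)$ for some $j$ and $n\in\mathbb N$;*
2. *for every $j$ and all $n$ from some $n_0$ on, the coefficients of $f_j(n+x)$ satisfy $\Phi$ with witnesses at most $f_j(n+M)$.*

**Proof:** We start with 2. Here $c_0=f_j(n)\ge n^k$, and $c_i=O(n^{k-1})$ for $i\ge1$. Let $w$ be the largest power of two with $K_2w^k\le c_0$. Then $n=O(w)$, so $c_i\le K_3w^{k-1}$ for a suitable integer $K_3$. Lemma 4(2) supplies the anchor, with witnesses at most $c_0$. For any fixed $X_1$, this works for all large $n$.

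For 1, choose $X_1\ge\max\{X_0,(K_1K_3)^{2k}\}$. By Lemma 4(1), every solution satisfies

$$c_i\le K_1K_3\,c_0^{1-1/k}\le c_0^{1-1/(2k)}\qquad(1\le i<k).$$

Hence Lemma 2 applies. ■

By Lemma 5, the clause

$$seq(X)\leftarrow\Phi(c_0,\dots,c_{k-1}),\ X=F(M+1)$$

generates $S$. Gap, Anchor and $\Phi$ only abbreviate parts of its body and are not additional predicates. This completes the proof of Theorem 2.¹ ■

The clause has $k$ *pow*-literals and $O(qk^4)$ recursive literals, with an absolute implied constant.

## 4. Uselessness of Further PI

Stahl calls PI useful if some learning problem fails without it and succeeds with it. For Horn logic with functors, this depends on the background knowledge. Keeping one learned sequence of polynomial growth is enough to remove the need for PI altogether.

THEOREM 3 *Let $S$ be the set of terms of an increasing linear recurrence of polynomial growth with degree $k\ge2$. With add, pow and $S$ as background knowledge, every recursively enumerable relation is defined by one non-recursive clause.*

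**Proof:** We use the normal form of Section 3.2.1. If $F(x)=f_j(n+x)$, and $a',a''$ are the coefficients of $y^{k-1},y^{k-2}$ in $f_j$, then

$$c_{k-1}=kan+a',\qquad c_{k-2}=\tbinom k2an^2+(k-1)a'n+a''.$$

Hence the number

$$\kappa_j=2ka\,c_{k-2}-(k-1)c_{k-1}^2$$

does not depend on $n$. Put $A=kan_0+a_{k-1}$ and $B=kaL$, where the integer $L\ge1$ is so large that $B^2>|\kappa_j-\kappa_0|$ for all $j$. Consider the following condition on $X$ and $Z$:

$$\Phi(c_0,\dots,c_{k-1}),\quad c_{k-1}=A+BX,\quad 2ka\,c_{k-2}=\kappa_0+(k-1)(A^2+2ABX+B^2Z).$$

If $Z=X^2$, it is satisfied by the coefficients of $f_0(n_0+LX+x)$. Conversely, by Lemma 5(1), any solution has $(k-1)B^2(Z-X^2)=\kappa_j-\kappa_0$ for some $j$. The choice of $B$ forces $Z=X^2$.

So squaring is expressed by a condition. Multiplication is too, since $2XY+X^2+Y^2=(X+Y)^2$. The equation of Theorem 1 can now be written as a single clause body. ■

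Definite programs define only recursively enumerable relations. Over this background knowledge, PI therefore cannot make any additional target definable.

## 5. Decidability of the Bias Shift Problem

Stahl's *bias shift problem* asks whether a hypothesis language contains a program that is complete and consistent for the given examples. For finite languages and finite example sets, it reduces to testing whether a program covers an example.

Call a program for *seq* *descending* if each clause explicitly requires its witnesses to be smaller than its head argument. The programs of Theorem 2 remain correct when these constraints are added.

THEOREM 4 *Coverage is decidable for descending programs over add and pow. If a set $S$ as in Theorem 3 is added to the background knowledge, coverage is undecidable for one fixed non-recursive clause. In particular, the existential theory of $(\mathbb N;0,1,+,2^{\mathbb N},f(\mathbb N))$ is undecidable for every polynomial $f:\mathbb N\to\mathbb N$ of degree at least two.*

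**Proof:** To decide $seq(x)$ for a descending program, first decide all smaller numbers. Each clause then has finitely many possible tuples of witnesses. For each tuple, the rest of the body is an existential sentence about finite-state relations, and so is decidable.

For the other claims, apply Theorem 3 to a recursively enumerable set that is not recursive. ■

Thus all targets of Theorem 2 lie in one hypothesis language with a decidable coverage test. They can be identified in the limit from positive and negative examples by enumerating this language. Once the cubes join the background knowledge, however, the bias shift problem is undecidable even for a language consisting of one non-recursive clause.

## 6. Capabilities of Finite-State Invention

Theorem 2 does not extend to recurrences with polynomial coefficients, whichever finite-state predicates are invented.

THEOREM 5 *Let a program define an infinite set $T\subseteq\mathbb N$, and let all its auxiliary predicates have finite-state extensions. Then the ratios of consecutive positive elements of $T$ are bounded. In particular, $T$ is not the set of factorials.*

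**Proof:** Take a clause for the target. Consider its ground instances whose auxiliary literals are true. Their head arguments $x$ and recursive arguments $\bar y$ form a finite-state relation. Let $h$ bound the number of states of automata for these relations, over all such clauses.

Suppose that some instance has all of $\bar y$ in $T$, and that $x$ has more than $h$ digits beyond the length of the longest $y_i$. If $\bar y$ is empty, take that length to be zero. The accepting run has a loop of length at most $h$ above the digits of $\bar y$ and below the leading digit of $x$. Pumping it leaves $\bar y$ unchanged and yields an increasing sequence in $T$ with ratios at most $2^{h+1}$. The claim follows.

Otherwise, let $y\in T$ be positive, and choose an element $x>y$ of $T$ with a shortest derivation. The recursive arguments in its last step are at most $y$. Hence $x\le2^{h+1}y$. ■

So PI is still useful over *add* and *pow* alone. It becomes useless in Theorem 3 only through the learned target.

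We have not determined whether *pow* is needed in Theorem 2. It is not used for linear or exponential growth. For *square*, Büchi's five squares statement would remove it, because extrapolating from five squares would then be safe. For the cubes, the question remains open.

## 7. Conclusions

Invented predicates can be much simpler than the concepts they make definable. Two fixed finite-state predicates serve for every increasing linear recurrence, and recursion on the target supplies the rest. The factorials lie beyond any finite-state invention.

For nonlinear sequences of polynomial growth, the target adds exactly the power that was left out of the invented predicates. When it is kept as background knowledge, multiplication becomes definable without recursion, further PI becomes useless, and coverage becomes undecidable.

## Notes

1. The powers of any integer $b\ge2$ can replace the powers of two. In Lemma 3, replace $2^e$ by $b^e$, work at a prime divisor of $b$, and choose $\ell>(2k+1)\log_2b$. The other arguments are unchanged, with finite-state read in base $b$.
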